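# Tight Best-Case Convergence Bounds for the Classical Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for the cyclic Kaczmarz method describes how slow the method can be. We determine how fast it can be. Let $s$ be the squared smallest positive singular value of the row-normalized matrix. For $m$ linearly independent rows, we prove that the spectral radius of one cycle is at least $(1-s)^2/(1+(m-2)s)$, and that an explicit sparse matrix attains this value for every $m$ and $s$. Equivalently, this is the exact minimum of the Gauss–Seidel convergence factor over positive definite matrices of order $m$ with unit diagonal and smallest eigenvalue $s$. We also obtain sharp bounds in terms of the rank and for a fixed number of cycles. Together, the results give the largest possible speedup of the cyclic method over the randomized one as $s\to0$. In asymptotic rate, it is exactly $m$ for systems with $m$ rows and exactly $2(r-1)$ for systems of rank $r$. At a fixed relative accuracy $\varepsilon$, it is exactly $\frac{1+\varepsilon}{1-\varepsilon}\ln\frac1\varepsilon$. Earlier sharp comparisons, which concern structured matrices or a single cycle, give the factor two.

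## 1 Introduction

Consider a consistent linear system $Ax=b$, where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_1,\dots,a_m$. The method of Kaczmarz [1] solves it through the projections
$$x\leftarrow x-\frac{\langle a_i,x\rangle-b_i}{\|a_i\|^2}\,a_i .$$
One cycle of the classical method takes $i=1,\dots,m$ in turn. The randomized method [2] draws each index independently.

The cyclic order can be slower than the random one by a factor of order $m^2$ [3]. Yu and Diakonikolas [4] recently expressed the cyclic error through the powers of a matrix $M$, and used upper bounds on $\|M\|$ to identify systems on which the cyclic order wins. These include systems with nearly orthogonal rows, and a family of $2\times2$ systems on which the gain tends to two as the rows become parallel.

This raises the question of *how much the cyclic order can win by*. For orthogonal rows the gain is unbounded, since one cycle solves the system. The question is substantive for ill-conditioned systems, where both methods need many cycles. Answering it requires lower bounds on $\|M^k\|$ and on the spectral radius of $M$ that hold for all matrices and all row orders.

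### 1.1 Preliminaries

Rescaling equations does not change the iterates, and the error relative to the solution nearest to $x_0$ stays in the row space. After normalizing the rows and passing to orthonormal coordinates on that space, we may therefore assume that $A\in\mathbb R^{m\times r}$ has unit rows and rank $r$, and that $b=0$. Examples with other row norms are understood to be normalized.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the all-ones vector, and $\operatorname{Sym}X=(X+X^\top)/2$. Let $L$ be the lower triangular part of $AA^\top$, including its unit diagonal, and set
$$C=A^\top A,\qquad s=\lambda_{\min}(C),\qquad M=I-A^\top L^{-1}A .$$
Then $\operatorname{tr}C=m$ and $L+L^\top=I+AA^\top$. By [4, Lemma 1], one cycle maps $x$ to $Mx$, we have $\|M\|<1$, and
$$\|x\|^2-\|Mx\|^2=\|L^{-1}Ax\|^2. \tag{1}$$
The first projection annihilates $a_1$, so $0$ is an eigenvalue of $M$.

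For a real matrix $W$ with $I-W$ invertible, let $\mathcal K(W)=(I+W)(I-W)^{-1}$ be its Cayley transform. It satisfies
$$y^\top\mathcal K(W)y=\|x\|^2-\|Wx\|^2\qquad\text{for }y=(I-W)x. \tag{2}$$

As in [4], we compare one cycle with $m$ uniformly random updates. If $z_N$ is the error after $N$ random updates, put
$$R_k=\sup_{\|z_0\|=1}\big(\mathbb E\|z_{mk}\|^2\big)^{1/2}.$$
This sequence is submultiplicative, so $\rho_{\rm RK}=\lim_kR_k^{1/k}$ exists. For $\varepsilon\in(0,1)$, let $k_{\rm CK}(\varepsilon)$ and $k_{\rm RK}(\varepsilon)$ be the least $k$ with $\|M^k\|\le\varepsilon$ and $R_k\le\varepsilon$, respectively. The *speedup at accuracy $\varepsilon$* and the *asymptotic speedup* are
$$\Gamma_\varepsilon(A)=\frac{k_{\rm RK}(\varepsilon)}{k_{\rm CK}(\varepsilon)},\qquad \Gamma_0(A)=\lim_{\varepsilon\to0}\Gamma_\varepsilon(A)=\frac{\ln\rho(M)}{\ln\rho_{\rm RK}} .$$
We use $\Gamma_0$ only when $s<1$ and $\rho(M)>0$. Thus "best case" refers to the matrix, while each method is evaluated at its worst initialization.

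### 1.2 Contributions

Our main result identifies the fastest systems with given $m$ and $s$.

**Theorem 1 (Main Theorem).** *Let $m\ge2$. If the rows of $A$ are linearly independent, or if $s\le1/(4m)$, then*
$$\rho(M)\ \ge\ \frac{(1-s)^2}{1+(m-2)s}. \tag{3}$$
*Conversely, given $m\ge2$ and $s\in(0,1]$, let $c^2$ be the right-hand side of (3). Then*
$$A_{m,c}=\begin{pmatrix}1&0\\ c\mathbf 1&\sqrt{1-c^2}\,I_{m-1}\end{pmatrix} \tag{4}$$
*has squared smallest singular value $s$, and it attains equality in (3) under every ordering of its rows.*

For $m=2$, the matrix (4) is the $2\times2$ example of [4].

Any positive definite $G$ with unit diagonal can be written as $AA^\top$ with $A$ square, and its Gauss–Seidel matrix $I-L^{-1}G$ is then similar to $M$. Hence (3) is also the exact lower bound for Gauss–Seidel in terms of $s=\lambda_{\min}(G)$.

Theorem 1 also gives a converse to one-cycle convergence. For independent rows, $\rho(M)=0$ forces $s=1$, and then $\operatorname{tr}C=m$ forces $C=I$. So such a system is solved in finitely many cycles from every initialization only if its rows are orthogonal.

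The next bounds do not involve the number of rows.

**Theorem 2.**

*(a) If $r\ge2$, then*
$$\rho(M)\ge\frac{1-rs}{1+(r-2)s}=1-2(r-1)s+O_r(s^2).$$
*The coefficient is optimal: for each $\kappa<2(r-1)$ and all sufficiently small $s$, some matrix of rank $r$ with this value of $s$ has $\rho(M)\le1-\kappa s$.*

*(b) For every $k\ge1$ and $s\in(0,1)$,*
$$\inf_A\|M^k\|=\max\Big\{0,\ \frac{1-ks}{1+ks}\Big\},$$
*where $A$ ranges over matrices of all sizes with the given $s$. The infimum over square nonsingular matrices is the same.*

By part (b), every system needs at least $1/(3s)$ cycles to halve its worst-case error. Yet for any prescribed accuracy, some system reaches it in $\lceil1/s\rceil$ cycles.

**Corollary 1.** *Fix $m\ge2$, $r\ge2$ and $\varepsilon\in(0,1)$. With each supremum taken over matrices having the given value of $s$,*
$$\lim_{s\to0}\ \sup_{A\text{ with }m\text{ rows}}\Gamma_0(A)=m,\qquad \lim_{s\to0}\ \sup_{A\text{ of rank }r}\Gamma_0(A)=2(r-1),$$
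$$\lim_{s\to0}\ \sup_{A}\Gamma_\varepsilon(A)=\frac{1+\varepsilon}{1-\varepsilon}\,\ln\frac1\varepsilon .$$

The gain is also visible without limits. On $A_{m,c}$ with $c^2=1/3$, we show that
$$k_{\rm CK}(\varepsilon)\le m+\log_2\frac1\varepsilon,\qquad k_{\rm RK}(\varepsilon)\ge\frac m2\ln\frac1\varepsilon. \tag{5}$$

### 1.3 Related Work

The general convergence guarantees in [3, 4, 5, 6] bound $\|M\|$ or $\rho(M)$ from above. The closest predecessors of Theorem 1 concern structured Gram matrices. Young's theory [7] gives $\rho(M)=(1-s)^2$ for consistently ordered matrices. Varga [8] proved $\rho(M)\ge(1-s)^2$ for every ordering when the off-diagonal entries are nonpositive. In both classes the asymptotic speedup is therefore at most $2+o(1)$ as $s\to0$. Theorem 1 shows that removing the sign condition from Varga's inequality costs exactly the factor $1+(m-2)s$.

Cyclic and random updates are compared on structured problems in [9] for Gaussian Gibbs samplers, and in [10, 11] for coordinate descent. The gain found in [11] is unbounded, but it diverges as the Hessian approaches the identity, that is, as $s\to1$.

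Without structural assumptions, Kwon [12] compares the two scans through the norm of a single cycle and obtains the sharp factor two. In our notation, his inequality is $\|M\|\ge(1-s)/(1+s)$, and it also follows from the quantum union bound [13]. The lower bound in Theorem 2(b) is an immediate consequence of this known inequality. What is new in that part is that the bound is optimal for every $k$ and $s$. Our results show that the factor two does not persist over many cycles.

For discrete Gibbs samplers, a systematic scan can mix polynomially faster than a random one in total variation [14], and general polynomial comparisons appear in [15]. These results do not determine the rates attainable by projections onto hyperplanes.

Several of our tools are borrowed. The Cayley transform is standard in convergence proofs for relaxation methods [16]. The construction for Theorem 2(b) relies on the fact that nilpotent matrices can be close to self-adjoint ones, as studied by Herrero [17]. It is built from the Toeplitz matrix with entries $1/(i-j)$, and related Toeplitz matrices were used by Oswald [5] to construct slow instances. For the randomized method, we use the mean dynamics from [18] and Nesterov's potential function [19].

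## 2 Main results

We first relate $C$ to the Cayley transform and the determinant of the cycle matrix, and deduce (3). Section 2.1 proves the inequalities in Theorem 2. Section 2.2 constructs the extremal systems, and Section 2.3 compares the two methods.

**Lemma 1 (Main Lemma).** *We have*
$$C^{-1}\preceq\operatorname{Sym}\mathcal K(M)\qquad\text{and}\qquad\det(I-M)\ge2^{r-m}\det C .$$

*Proof.* Write an arbitrary $y\in\mathbb R^r$ as $y=(I-M)x=A^\top u$, where $u=L^{-1}Ax$. The matrix $AC^{-1}A^\top$ is an orthogonal projection. Hence (1) and (2) give
$$y^\top\mathcal K(M)y=\|u\|^2\ge u^\top AC^{-1}A^\top u=y^\top C^{-1}y .$$

Next, complete $U=AC^{-1/2}$ to an orthogonal matrix $(U\ \ U_\perp)$. Jacobi's identity for complementary minors, together with $\det L=1$, gives
$$\det(I-M)=\det C\,\det(U^\top L^{-1}U)=\det C\,\det(U_\perp^\top LU_\perp),$$
where an empty determinant equals one. Since $A^\top U_\perp=0$ and $L+L^\top=I+AA^\top$, the matrix $U_\perp^\top LU_\perp$ is $\frac12I_{m-r}$ plus a real skew-symmetric matrix. Its determinant is thus at least $2^{r-m}$. ∎

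The eigenvalues of $M$ can be spread throughout a disk, whereas in the extremal example all the nonzero ones coincide. The following operation lets us reduce to that situation.

**Claim 1.** *If $0<u\le v$ and $\theta\ge1$, there are $0<u'\le u$ and $v'\ge v$ such that*
$$u'+v'=\theta(u+v),\qquad u'v'=\theta uv,\qquad \frac1{u'}+\frac1{v'}=\frac1u+\frac1v .$$

*Proof.* The polynomial $z^2-\theta(u+v)z+\theta uv$ is positive at $0$. At $z=u$ and $z=v$ it equals $(1-\theta)z^2\le0$. Take $u'\le v'$ to be its roots. ∎

**Lemma 2.** *Let $r\ge2$, $\rho\in[\rho(M),1)$ and $\gamma=1-\rho$. There are positive numbers $\zeta_0,\dots,\zeta_{r-1}$ with $\zeta_0=\min_j\zeta_j\le1$ and $\zeta_{r-1}\ge\gamma/s$ such that*
$$\sum_j\zeta_j\le r+(r-2)\rho,\qquad\prod_j\zeta_j\ge2^{r-m}\gamma,\qquad\sum_j\frac1{\zeta_j}=\frac m\gamma. \tag{6}$$

*Proof.* Let $\mu_0=0,\mu_1,\dots,\mu_{r-1}$ be the eigenvalues of $M$. For $j\ge1$, define
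$$t_j=\gamma\operatorname{Re}\frac1{1-\mu_j},\qquad\text{so that}\qquad 0<t_j\le\frac{\gamma}{|1-\mu_j|}\le1 .$$
Label them so that $t_1\le\dots\le t_{r-1}$. Let $\eta_0\le\dots\le\eta_{r-1}=\gamma/s$ be the eigenvalues of $\gamma C^{-1}$. From $\operatorname{tr}C=m$ and the determinant bound in Lemma 1,
$$\sum_j\frac1{\eta_j}=\frac m\gamma,\qquad \prod_j\eta_j\ge\frac{2^{r-m}\gamma^r}{\prod_{j\ge1}|1-\mu_j|}\ge2^{r-m}\gamma\prod_{j\ge1}t_j. \tag{7}$$

Choose an orthonormal basis of $\mathbb C^r$ in which $M$ is triangular. In this basis, the diagonal entries of the Hermitian matrix $\gamma\operatorname{Sym}\mathcal K(M)$ are $\gamma\operatorname{Re}\frac{1+\mu_j}{1-\mu_j}$, namely $\gamma$ and the numbers $2t_j-\gamma$. By Lemma 1, they dominate the corresponding diagonal entries of $\gamma C^{-1}$. By Ky Fan's principle, any $q+1$ diagonal entries of a Hermitian matrix sum to at least the sum of its $q+1$ smallest eigenvalues. Therefore
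$$\sum_{j=0}^q\eta_j\le\gamma+\sum_{j=1}^q(2t_j-\gamma),\qquad0\le q\le r-1. \tag{8}$$

In particular, $\eta_0\le\gamma$. Adding $(q-1)\eta_0\le(q-1)\gamma$ to (8) gives
$$\sum_{j=1}^q(\eta_0+\eta_j)\le\sum_{j=1}^q2t_j,\qquad 1\le q\le r-1 .$$
The weights $1/t_j-1$ are nonnegative and nonincreasing, so summation by parts yields
$$\sum_{j=1}^{r-1}\Big(\frac1{t_j}-1\Big)(\eta_0+\eta_j)\le2\sum_{j=1}^{r-1}(1-t_j). \tag{9}$$

Now start from the list $\eta$. For $j=1,\dots,r-1$ in turn, apply Claim 1 with $\theta=1/t_j$ to the current entries in positions $0$ and $j$. Call the final list $\zeta$.

The entry in position $0$ never increases and the other entries never decrease. This proves the assertions about $\zeta_0$ and $\zeta_{r-1}$. The sum of reciprocals is preserved and the product is multiplied by $\prod_j t_j^{-1}$, so (7) gives the last two relations in (6). Finally, step $j$ increases the sum by at most $(1/t_j-1)(\eta_0+\eta_j)$. By (9), and by (8) with $q=r-1$,
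$$\sum_j\zeta_j\le\gamma+(r-1)(2-\gamma)=r+(r-2)\rho. \qquad∎$$

*Proof of inequality (3).* Either hypothesis of Theorem 1 implies $s\le1$. It also implies $r\ge2$, since $r=1$ would give $s=m$. Set
$$\rho=\rho(M)\ \text{ if }r=m,\qquad \rho=\max\{\rho(M),\ln2\}\ \text{ if }r<m,$$
and take $\gamma$ and $\zeta$ from Lemma 2. Consider
$$P(z)=z^2-\big(2+(m-2)\rho\big)z+\gamma=(1-z)^2-\rho\big(1+(m-2)z\big). \tag{10}$$
Since $P(0)>0\ge P(1)$, its roots satisfy $0<\lambda_-\le1\le\lambda_+$. We will show that $\zeta_{r-1}\le\lambda_+$.

For $\beta\in(0,1]$, define
$$\psi(z)=z-1-(1+\beta)\ln z+\beta\Big(1-\frac1z\Big),\qquad\psi'(z)=\frac{(z-1)(z-\beta)}{z^2}.$$
This function increases on $(0,\beta]$, decreases on $[\beta,1]$, vanishes at $1$, and strictly increases on $[1,\infty)$. In particular, $\psi\ge0$ on $[\beta,\infty)$.

Choose $\beta$ between $\zeta_0$ and $\lambda_-$ so that $\psi(\zeta_0)=\psi(\lambda_-)$. If the two points coincide, take $\beta=\zeta_0$. Otherwise, take the mean of $z$ over the interval between them with weight $(1-z)/z^2$. One of the two points is at least $\beta$, so the common value of $\psi$ is nonnegative. It follows that $\psi\ge0$ on all of $[\zeta_0,\infty)$. By (6),
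$$\psi(\zeta_0)+\psi(\zeta_{r-1})\le\sum_j\psi(\zeta_j)\le(r-2)\rho-(1+\beta)\ln(2^{r-m}\gamma)+\beta\Big(r-\frac m\gamma\Big).$$

On the other hand, the sum and product of the roots of (10) give
$$\psi(\lambda_-)+\psi(\lambda_+)=(m-2)\rho-(1+\beta)\ln\gamma+\beta\Big(m-\frac m\gamma\Big).$$
Subtracting, and using the choice of $\rho$, we obtain
$$\psi(\zeta_{r-1})-\psi(\lambda_+)\le(m-r)\big(\ln2-\rho-\beta(1-\ln2)\big)\le0 .$$
Hence $\gamma/s\le\zeta_{r-1}\le\lambda_+=\gamma/\lambda_-$. Thus $\lambda_-\le s\le1\le\lambda_+$, so $P(s)\le0$, that is,
$$\rho\ge\frac{(1-s)^2}{1+(m-2)s}=1-ms+\frac{(m-1)^2s^2}{1+(m-2)s}. \tag{11}$$
If $r=m$, this is (3). If $r<m$ and $s\le1/(4m)$, the right-hand side is at least $3/4>\ln2$, so again $\rho=\rho(M)$. ∎

### 2.1 Bounds Independent of the Number of Rows

*Proof of the lower bounds in Theorem 2.* Taking traces in Lemma 1 and using the zero eigenvalue of $M$, we get
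$$\frac1s\le\operatorname{tr}\mathcal K(M)\le1+(r-1)\frac{1+\rho(M)}{1-\rho(M)} .$$
This rearranges to the bound in (a).

Taking norms in Lemma 1 gives $1/s\le(1+\|M\|)/(1-\|M\|)$, which is the inequality from [12, 13]. Apply it to the system formed by stacking $k$ copies of $A$. This replaces $s$ by $ks$ and $M$ by $M^k$, so $\|M^k\|\ge(1-ks)/(1+ks)$. ∎

### 2.2 Tightness of the Bounds

The first two constructions use the same calculation.

**Claim 2.** *Let $u_1=0,u_2,\dots,u_m$ span $\mathbb R^d$, let $\tau>0$, and take the rows $a_i=(1,\tau u_i)\in\mathbb R^{1+d}$. The system has rank $d+1$. Define*
$$T=T_m\cdots T_2,\qquad T_i=I-\frac{\tau^2u_i(u_i-u_{i-1})^\top}{1+\tau^2\|u_i\|^2}.$$
*Then $\rho(M)=\rho(T)$, and $\|M^k\|\le\|T^{k-1}\|$ for $k\ge1$.*

*Proof.* The rank is $d+1$ because $a_1=(1,0)$ and the $u_i$ span $\mathbb R^d$. Write the iterate as $(\xi,y)$. The first projection replaces it by $(0,y)$.

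For $i\ge2$, just before projection $i$ we have $\xi=-\tau u_{i-1}^\top y$. The inner product of the iterate with $a_i$ is therefore $\tau(u_i-u_{i-1})^\top y$, and the projection replaces $y$ by $T_iy$. A full cycle maps $(\xi,y)$ to $(-\tau u_m^\top Ty,\,Ty)$, so the eigenvalues of $M$ are $0$ and those of $T$.

The first projection of cycle $k$ produces $(0,T^{k-1}y)$, and the remaining projections do not increase the norm. ∎

**Equality in Theorem 1.** The case $s=1$ is the identity matrix, so let $s<1$ and $\rho=c^2\in(0,1)$. Up to row scaling, $A_{m,c}$ is the system of Claim 2 in which $u_2,\dots,u_m$ are the standard basis vectors of $\mathbb R^{m-1}$ and $\tau^2=(1-\rho)/\rho$. The map $y\mapsto y'=Ty$ is
$$y'_j=\rho y_j+(1-\rho)y'_{j-1},\qquad y'_0=0 .$$
If $Z$ denotes the nilpotent lower shift on $\mathbb R^{m-1}$, this says
$$T=\rho\big(I-(1-\rho)Z\big)^{-1}. \tag{12}$$
Every eigenvalue of $T$ equals $\rho$, so $\rho(M)=c^2$.

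The matrix $C$ acts as $(1-\rho)I$ on vectors $(0,y)$ with $y\perp\mathbf 1$. On the orthogonal plane, it is represented by
$$\begin{pmatrix}1+(m-1)\rho&\sqrt{(m-1)\rho(1-\rho)}\\ \sqrt{(m-1)\rho(1-\rho)}&1-\rho\end{pmatrix},$$
whose characteristic polynomial is (10). Since $\lambda_-=(1-\rho)/\lambda_+\le1-\rho$, we have $\lambda_{\min}(C)=\lambda_-$. The choice of $c$ makes the prescribed $s<1$ a root of (10), so $\lambda_-=s$.

Finally, a cyclic shift of the row order preserves the spectrum of the product of projections. A permutation of rows $2,\dots,m$ amounts to a permutation of coordinates. Thus all orderings have the same spectral radius, which completes the proof of Theorem 1. ∎

**The coefficient in Theorem 2(a).** Let $d=r-1$ and $\delta>0$. Let $E$ be the $d\times d$ lower triangular matrix with $\frac12+\delta$ on the diagonal and ones below it. Define
$$H=\mathbf 1\mathbf 1^\top+\delta I,\qquad S=H^{-1},\qquad F=E^{-1},\qquad Q=I-FH .$$
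Expanding gives
$$S-QSQ^\top=F(E+E^\top-H)F^\top=\delta FF^\top\succ0 .$$
Testing this identity on left eigenvectors of $Q$ shows that $\rho(Q)<1$. Consequently,
$$S_p:=\sum_{j=0}^pQ^j(\delta FF^\top)(Q^\top)^j\ \longrightarrow\ S\qquad(p\to\infty).$$

Let $f_1,\dots,f_d$ be the columns of $\sqrt\delta F$. Form the list $(u_i)$ by concatenating the strings $0,f_l,Qf_l,\dots,Q^pf_l$ for $l=1,\dots,d$. These vectors span $\mathbb R^d$, and
$$\sum_iu_iu_i^\top=S_p,\qquad F_p:=\sum_{i\ge2}u_i(u_i-u_{i-1})^\top=S_p-QS_{p-1}\ \longrightarrow\ (I-Q)S=F .$$
Let $\omega_p$ be the smallest real part of an eigenvalue of $F_p$. As $p\to\infty$, we have $\omega_p\to2/(1+2\delta)$ and $\lambda_{\min}(S_p)\to1/(d+\delta)$. Given $0<\kappa<2d$, we can therefore fix $\delta$ and $p$ so that $\omega_p>\kappa\lambda_{\min}(S_p)$.

Now apply Claim 2 with $\tau\to0$. Since $T=I-\tau^2F_p+O(\tau^4)$, continuity of eigenvalues gives
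$$1-\rho(M)=\tau^2(\omega_p+o(1)).$$
Testing $C$ on vectors $(0,y)$ gives $s\le\tau^2\lambda_{\min}(S_p)$. Hence $1-\rho(M)\ge\kappa s$ for all small $\tau$. Since $s$ is positive, continuous in $\tau$, and tends to zero, every sufficiently small value of $s$ occurs. ∎

**The infimum in Theorem 2(b).** For a fixed number of cycles, we show that a Kaczmarz cycle can imitate any contraction whose Cayley transform is large enough for Lemma 1.

**Lemma 3.** *Let $s\in(0,1)$, and let $W$ be a real square matrix with $\|W\|<1$ and $\lambda_{\max}(\operatorname{Sym}\mathcal K(W))>1/s$. For every $k\ge1$ and $\delta>0$, there is a square matrix $A$ with unit rows such that $\lambda_{\min}(A^\top A)=s$ and $\|M^k\|\le\|W^k\|+\delta$.*

*Proof.* Let $N$ be a real square matrix with $G(N):=I+N+N^\top\succ0$. Then $\operatorname{Sym}(I+N)\succeq I/2$, so $\|(I+N)^{-1}\|\le2$. Define
$$\mathcal M(N)=I-G(N)^{1/2}(I+N)^{-1}G(N)^{1/2}.$$
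If $N$ is strictly lower triangular, then $A=G(N)^{1/2}$ has unit rows, $L=I+N$, and $M=\mathcal M(N)$. We first ignore triangularity and then restore it by approximation.

*Step 1: a path from zero.* For $\theta\in[-1,1]$, the matrix $H_\theta=\operatorname{Sym}\mathcal K(\theta W)$ is positive definite by (2). Put
$$N_\theta=H_\theta^{-1/2}(I-\theta W)^{-1}H_\theta^{-1/2}-I .$$
This path is continuous and $N_0=0$. The identity $2(I-\theta W)^{-1}=I+\mathcal K(\theta W)$ gives
$$G(N_\theta)=H_\theta^{-1},\qquad\mathcal M(N_\theta)=\theta W .$$

Let $\mathcal F$ consist of all matrices orthogonally similar to finite direct sums of matrices $N_\theta$. On $\mathcal F$, the norms of $N$ and $G(N)^{-1}$ are uniformly bounded, and $\|\mathcal M(N)^k\|\le\|W^k\|$. We use the dimension-free inequalities
$$\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2},\qquad\|(I+N)^{-1}-(I+N')^{-1}\|\le4\|N-N'\|,$$
valid when $G=G(N)$ and $G'=G(N')$ are positive definite. They give a number $\nu>0$, independent of the matrix size, such that every $N$ within distance $\nu$ of a member of $\mathcal F$ satisfies
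$$G(N)\succ0,\qquad\|\mathcal M(N)^k\|\le\|W^k\|+\delta. \tag{13}$$
By the hypothesis on $W$, we can decrease $\nu$ so that also $\lambda_{\min}(H_1^{-1})+2\nu<s$.

*Step 2: a nearly symmetric triangular matrix.* Let $Y$ be the $\ell\times\ell$ matrix with $Y_{ij}=1/(i-j)$ for $i>j$ and zeros elsewhere. Hilbert's inequality states that $\|Y-Y^\top\|\le\pi$. The matrix $\operatorname{Sym}Y$ is symmetric with nonnegative entries, so its norm $h$ is an eigenvalue. Moreover,
$$h\ge\mathbf 1^\top Y\mathbf 1/\ell\ge\ln\ell-1 .$$
Set $X=Y/h$ and $D=\operatorname{Sym}X$. Then $X$ is strictly lower triangular, and the eigenvalues $\theta_1,\dots,\theta_\ell$ of $D$ lie in $[-1,1]$ and include $1$. Also $\|X-D\|\le\pi/(2h)\to0$ as $\ell\to\infty$.

*Step 3: substitution.* Since $N_0=0$, the Weierstrass theorem gives a matrix polynomial $p(\theta)=\sum_{j=1}^J\theta^jP_j$, without constant term, such that $\|p(\theta)-N_\theta\|\le\nu/2$ on $[-1,1]$. For $t\in[0,1]$, define the strictly lower triangular matrix
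$$N(t)=\sum_{j=1}^J(tX)^j\otimes P_j .$$
For large $\ell$, uniformly in $t$, this is within $\nu/2$ of $\sum_j(tD)^j\otimes P_j$. The latter is orthogonally similar to $\bigoplus_ip(t\theta_i)$. Hence $N(t)$ is within $\nu$ of an orthogonal conjugate of $\bigoplus_iN_{t\theta_i}$, and (13) holds for every $t$.

The continuous function $\lambda_{\min}(G(N(t)))$ equals $1$ at $t=0$. At $t=1$ it is at most $\lambda_{\min}(H_1^{-1})+2\nu<s$. Choose $t$ where it equals $s$, and take $A=G(N(t))^{1/2}$. ∎

To finish the proof of Theorem 2(b), take any $\alpha\in(0,1)$ with $\alpha>(1-ks)/(1+ks)$. Define
$$W_0(x_1,\dots,x_k)=(\alpha x_k,x_1,\dots,x_{k-1}).$$
Then $\|W_0\|\le1$ and $W_0^k=\alpha I$. For $y=(I-W_0)x$, we have $\mathbf 1^\top y=(1-\alpha)x_k$ and $\|x\|^2-\|W_0x\|^2=(1-\alpha^2)x_k^2$. Thus (2) gives
$$\operatorname{Sym}\mathcal K(W_0)=\frac{1+\alpha}{1-\alpha}\,\mathbf 1\mathbf 1^\top .$$
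Its largest eigenvalue is $k(1+\alpha)/(1-\alpha)>1/s$. Lemma 3 therefore applies to $W=\theta W_0$ for $\theta<1$ close to one, and yields $\|M^k\|\le\alpha+\delta$. Let $\delta\to0$ and let $\alpha$ decrease to $\max\{0,(1-ks)/(1+ks)\}$. ∎

### 2.3 How Much Faster Can the Cyclic Order Be?

Exact speedups require the leading constant for the randomized method, uniformly over all matrices. In the next lemma, the first bound follows [18] and the second is Nesterov's rate [19]. We prove all three for completeness.

**Lemma 4.** *If $s<1$, then for all integers $k\ge0$ and $q\ge1$,*
$$R_k\ge(1-s)^k,\qquad\rho_{\rm RK}\le e^{-s/(1+s)},\qquad R_{k+q}^2\le e^{-2sk}+\frac1{2q}.$$

*Proof.* Let $\|z_0\|=1$. The mean error is $\bar z_N=(I-C/m)^Nz_0$. Taking $z_0$ to be an eigenvector of $C$ for $s$, Jensen's and Bernoulli's inequalities give $R_k\ge(1-s/m)^{mk}\ge(1-s)^k$.

Let $\Phi(z)=\|z\|^2+z^\top C^{-1}z$. Since $a_i^\top C^{-1}a_i\le1$,
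$$\Phi(z-\langle a_i,z\rangle a_i)\le\Phi(z)-2\langle a_i,z\rangle\langle a_i,C^{-1}z\rangle .$$
Averaging over $i$ yields
$$\mathbb E\Phi(z_{N+1})\le\mathbb E\Phi(z_N)-\tfrac2m\,\mathbb E\|z_N\|^2. \tag{14}$$
The second bound follows because $\|z\|^2\le\Phi(z)\le(1+1/s)\|z\|^2$.

For the third, note that
$$\bar z_{N+1}^\top C^{-1}\bar z_{N+1}\ge\bar z_N^\top C^{-1}\bar z_N-\tfrac2m\|\bar z_N\|^2 .$$
Telescoping this inequality and (14), respectively, gives
$$\tfrac2m\sum_{N\ge0}\|\bar z_N\|^2\ge z_0^\top C^{-1}z_0,\qquad\tfrac2m\sum_{N\ge0}\mathbb E\|z_N\|^2\le1+z_0^\top C^{-1}z_0 .$$
The nonnegative numbers $\mathbb E\|z_N\|^2-\|\bar z_N\|^2$ therefore sum to at most $m/2$. One of them, with $mk\le N<m(k+q)$, is at most $1/(2q)$. For that $N$ we have $\|\bar z_N\|^2\le e^{-2sk}$, and later projections do not increase the error. ∎

*Proof of Corollary 1.* Apply Lemma 4, taking $q=\lceil s^{-1/2}\rceil$ in the third bound. For fixed $\varepsilon$ and $s\to0$, uniformly in $A$,
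$$-\ln\rho_{\rm RK}=(1+o(1))\,s,\qquad k_{\rm RK}(\varepsilon)=(1+o(1))\,\frac{\ln(1/\varepsilon)}s .$$
By Theorem 1, the largest value of $-\ln\rho(M)$ over systems with $m$ rows is $(m+o(1))s$. By Theorem 2(a), its supremum over systems of rank $r$ is $(2(r-1)+o(1))s$. This proves the first two limits.

Put $k_*=\frac{1-\varepsilon}{(1+\varepsilon)s}$. By Theorem 2(b), every system has $k_{\rm CK}(\varepsilon)\ge k_*$, and some system has $k_{\rm CK}(\varepsilon)\le\lfloor k_*\rfloor+1$. This proves the third limit. ∎

*Proof of (5).* Let $c^2=1/3$. By (12), $T=\varphi(Z)$ with $\varphi(z)=1/(3-2z)$. The Taylor coefficients $w_j$ of $\varphi^{k-1}$ are nonnegative, and $Z^{m-1}=0$. By Claim 2,
$$\|M^k\|\le\|T^{k-1}\|\le\sum_{j=0}^{m-2}w_j\le2^{m-2}\varphi(1/2)^{k-1}=2^{m-1-k}.$$
This gives the bound on $k_{\rm CK}$.

Next, $\lambda_+\ge1+(m-1)/3$, so $s=(2/3)/\lambda_+\le2/(m+2)$. Lemma 4 gives $R_k\ge(1+2/m)^{-k}\ge e^{-2k/m}$, which is the bound on $k_{\rm RK}$. ∎

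In (5), the speedup is of order at least $\min\{m,\ln(1/\varepsilon)\}$. It reaches order $m$ only at exponentially small $\varepsilon$, and this is unavoidable. Indeed, let $s<1$ and $\varepsilon\le1/2$. The estimate $R_k^2\le e^{-sk}$ from [2] and the bound $k_{\rm CK}(\varepsilon)\ge1/(3s)$ give $\Gamma_\varepsilon(A)\le6\ln(1/\varepsilon)+3$ for every $A$.

## 3 Conclusion

We found the smallest possible convergence factor of the classical Kaczmarz method for a given number of independent rows and a given smallest singular value. On ill-conditioned systems with $m$ rows, the cyclic order can lose a factor of order $m^2$ to randomization, and its largest asymptotic gain is exactly $m$.

Two refinements remain open. Theorem 2(a) is shown to be sharp only to first order in $s$, so the exact minimum at fixed rank and fixed $s$ is undetermined. Also, the matrices in Lemma 3 are very large, and it would be useful to know how many rows are needed to approach the infimum in Theorem 2(b).
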